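# On-Line Learning Meets Inventory Control

Claude

*Autonomous unpublished manuscript*

### Bounded regret for a market-maker facing arbitrary bounded price moves

**Abstract**

We study a market-maker with inventory limit $Q$ in an event-time version of the Avellaneda-Stoikov model with stale quotes. At most one lot trades per period, and fill probabilities decay exponentially at a known rate. Price moves and liquidity form an arbitrary exogenous sequence within fixed bounds, observed after each period. Payoffs are averaged over the fills only.

Given any $K$ strategies, we construct a recursive algorithm which, on every such sequence and at every horizon, earns as much as the best of them up to $O(Q^5\log K)$. The bound does not grow with time, and no stationarity or mixing is required of the strategies. It is also sharp: for large $Q$ and horizons $N\gtrsim Q\log K$, the minimax regret has exact order
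$$\min\{Q^{3/2}\sqrt{N\log K},\ Q^5\log K\}.$$
In the same model we deduce logarithmic regret against all fixed inventory-dependent quoting rules, and a single algorithm that attains the long-run expected payoff of dynamic programming in every stationary market. Bounded regret extends to tactics with exponential fills on any finite strongly connected state space.

**Keywords:** market making, inventory risk, on-line learning, dynamic programming, minimax regret

## 1 Introduction

There are two established ways to optimize a market-making tactic. Stochastic control [4, 12] tells the market-maker how to skew her quotes as her inventory moves, but it needs the law of the price. Stochastic approximation, developed by Laruelle, Lehalle and Pagès [15] for order posting and by Fernandez-Tapia [9] for market-making, learns from observed prices. However, it optimizes one period at a time and does not carry the inventory forward.

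The article [9] ends with three directions of research:

- to combine on-line learning with the inventory control of dynamic programming;
- to update quotes in Poissonian time;
- to treat a wider class of trading tactics.

We address the first, in a model whose quotes are refreshed at the arrivals of market orders, by a method that also covers the third. Take any list of strategies, for instance the optimal controls of several competing price models. We show that the market-maker can match the best of them up to a constant, forever, even if every model is wrong. As in [9], the shape of the fill curve is known. In addition, price moves must be bounded, and liquidity must be bounded above and below.

### 1.1 The market-maker's problem

If positions could be changed freely, one would follow a weighted average of the strategies. A market-maker cannot do this, because she changes her position only through random fills. Her quotes also become stale, so that the price affects the transitions of her inventory as well as its value.

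Moreover, a competing strategy may stop quoting and hold its position for a long time. Even an optimal strategy may quote at rates exponentially small in $Q$ when it fears adverse selection. Controlling this effect is the main difficulty in obtaining a polynomial bound.

### 1.2 On-line learning methods

Abernethy and Kale [2] obtain regret of order $\sqrt{N\log K}$ against $K$ spread-based strategies on arbitrary price paths with bounded moves. Cao, Šiška, Szpruch and Treetanthiploet [5] obtain squared-logarithmic regret with inventory control, for a Brownian price and an unknown decay rate of the fills. Partial feedback is studied in [6], where positions are closed after each trade, and in [16], with inventory constraints and i.i.d. valuations. These execution or feedback models differ from ours. In particular, we do not learn the fill curve.

Our problem is a Markov decision process with adversarial rewards and transitions. For such processes, Abbasi-Yadkori, Bartlett and Szepesvári [1] prove a $\sqrt{N\log K}$ bound when all policies mix uniformly, which fails here. Xu [21] obtains the same order in on-line control with convex costs, by tracking simulated policies. The closest fast rates are the $\log^2N$ bound of Neu and Gómez [17], for entropy control costs with fixed dynamics and stationary competitors, and the polylogarithmic bound of Foster and Simchowitz [10], for linear-quadratic systems and linear competitors. To our knowledge, no horizon-free bound was known with adversarial transitions and arbitrary competitors.

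We borrow several ideas. Exponential weights and constant regret for curved losses go back to Vovk [20], and universal strategies to Cover [7] and Algoet [3]. Algorithms defined by a one-step minimax problem appear in [18, 11]. Propagation of concavity is classical in queueing control [14], and so is the use of concave distances in couplings [8].

The new ingredients are a potential that values inventory mismatches with the worst value function that dynamic programming could produce, and a transport norm that depends on this value function.

### 1.3 Outline

Section 2 presents the model and Section 3 the algorithm. Section 4 gives the regret bounds and relates them to stochastic control. Section 5 treats other tactics. All proofs are in the appendix.

## 2 Problem setting

### 2.1 Optimization problem

We measure money in units of $1/k$, where $k$ is the decay rate of the fill probability. The inventory $q_n$ lies in $\{-Q,\dots,Q\}$, with $Q\ge1$ and $q_0=0$.

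At the start of period $n$, the market-maker posts a bid and an ask at distances $\delta^b_n,\delta^a_n\in[0,\infty]$ from the reference price $S_{n-1}$. We use the controls
$$x_n=e^{-\delta_n^b},\qquad y_n=e^{-\delta_n^a},$$
with $x_n=0$ if $q_{n-1}=Q$ and $y_n=0$ if $q_{n-1}=-Q$. She then buys one lot with probability $U_nx_n$, sells one lot with probability $V_ny_n$, and otherwise does not trade.

Her marked-to-market wealth increases by the distance of the executed quote, if any, plus $q_nY_n$, where $Y_n=S_n-S_{n-1}$. She may also pay a convex penalty $\Phi_n(q_n)$. We put $f_n(q)=qY_n-\Phi_n(q)$ and call $\xi_n=(U_n,V_n,f_n)$ the *innovation*. It is revealed at the end of the period.

We fix $u\in(0,1/4]$ and $\sigma>0$, and assume that each innovation lies in the set $\Xi$ defined by
$$u\le U,V\le\tfrac14,\qquad f\text{ concave},\quad f(0)=0,\quad |f(q+1)-f(q)|\le\sigma. \tag{1}$$
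Thus $\sigma$ accounts for both the price move and the slope of the penalty. The sequence $(\xi_n)$ does not react to the fills, and is otherwise arbitrary.

A *strategy* $a$ chooses its controls as measurable functions of the past innovations, its own past fills and a private randomization. With $g(x)=-x\log x$, its payoff on a fixed sequence of innovations is
$$J_N(a)=\mathbb E\sum_{n=1}^N\big[U_ng(x_n)+V_ng(y_n)+f_n(q_n)\big]. \tag{2}$$
The expectation is over the fills and the randomization. This is the multi-period analogue of the payoff conditional on the price used in [9]. Each strategy is evaluated with its own inventory.

The *minimax regret* is
$$\mathcal R(N,K,Q)=\sup_{a_1,\dots,a_K}\ \inf_{\hat a}\ \sup_{\xi_1,\dots,\xi_N\in\Xi}\Big[\max_iJ_N(a_i)-J_N(\hat a)\Big].$$

### 2.2 Relating price and liquidity

Let market orders arrive at the times $\tau_n$ of a Poisson clock of rate $\nu$, and refresh the quotes after each arrival. Thinning this clock with
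$$U_n=\frac A\nu e^{-Y_n},\qquad V_n=\frac A\nu e^{Y_n}$$
gives the stale-quote intensities $Ae^{-(\delta\pm(S_t-S_{\tau_{n-1}}))}$ of [9]. If the price moves by at most $\sigma$ within each period and $\nu\ge4Ae^\sigma$, the liquidity bounds in (1) hold with $u=Ae^{-\sigma}/\nu$.

Constant $U_n=V_n$ corresponds to the usual model with pegged quotes. Condition (1) covers both cases, and any other dependence between liquidity and price within its bounds. It does not cover the fixed-interval model of [9], in which one quote can be filled arbitrarily many times.

### 2.3 General tactics

It is convenient to describe the algorithm in a more general setting. A *tactic* has a finite set $I$ of at least two states, an initial state $0$, and a set $E$ of directed edges between distinct states which makes $I$ strongly connected. For $e=(q,q')$ write $\nabla_eh=h(q')-h(q)$. Innovations $\xi=((U_e)_{e\in E},f)$ range over a compact set $\Xi$ on which
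$$U_e\ge u,\qquad\sum_{e\text{ from }q}U_e\le\tfrac12,\qquad f(0)=0,\qquad|\nabla_ef|\le\sigma. \tag{3}$$

In state $q$ the trader chooses $x_e\in[0,1]$ for each edge leaving $q$. The transition kernel and the expected payoff of the period are
$$P_{x,\xi}h(q)=h(q)+\sum_{e\text{ from }q}U_ex_e\nabla_eh,\qquad r(q,x,\xi)=\sum_{e\text{ from }q}U_eg(x_e)+P_{x,\xi}f(q).$$
A vector $x\in[0,1]^E$ is called a *table*. Market-making is the case where the edges $(q,q+1)$ carry $U$ and the edges $(q,q-1)$ carry $V$.

Let $R$ be the diameter of the undirected graph, so that $R=2Q$ for the market-maker. For a signed measure $\Delta$ of mass zero on $I$, the transport norm is
$$\|\Delta\|=\max\{\langle\Delta,\varphi\rangle:\ |\nabla_e\varphi|\le1\text{ for all }e\}.$$
Increasing $\sigma$ only enlarges the class of innovations. We therefore assume $\sigma\ge1$ in Section 3 and in all proofs of upper bounds.

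## 3 The learning algorithm

### 3.1 Beliefs and value functions

Let $\mathcal H$ be a compact set of functions on $I$ that vanish at $0$. A *belief* is a probability $\beta$ on $\Xi\times\mathcal H$, that is, a joint law for the next innovation and the next value function. Put
$$\bar U_e=\mathbb E_\beta U_e,\qquad p_e=\frac{\mathbb E_\beta[U_e\nabla_e(f+h)]}{\bar U_e}.$$

The maximum of $g(x)+px$ on $[0,1]$ is attained at $X(p)=\min(e^{p-1},1)$. Its value $H(p)$ is $e^{p-1}$ for $p\le1$ and $p$ for $p\ge1$, and $H'=X$. One step of dynamic programming therefore gives the *greedy table* $x^\beta_e=X(p_e)$ and the value
$$\mathcal T\beta(q)=\mathbb E_\beta(f+h)(q)+\sum_{e\text{ from }q}\bar U_eH(p_e).$$
We normalize it as $h_\beta=\mathcal T\beta-\mathcal T\beta(0)$. Since $g''\le-1$,
$$\mathbb E_\beta\big[r(q,x,\xi)+P_{x,\xi}h(q)\big]\le\mathcal T\beta(q)-\frac u2\sum_{e\text{ from }q}(x_e-x_e^\beta)^2, \tag{4}$$
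with equality at $x=x^\beta$.

**Definition 1.** A *stable system* consists of such a set $\mathcal H$ containing $0$, norms $\|\Delta\|_h$ that are jointly continuous in $\Delta$ and $h\in\mathcal H$, and constants $L\ge R$, $\kappa\ge1$, $\gamma\in(0,1/2)$, such that for all $h,\beta,\Delta$ and $e$:

- (S1) $h_\beta\in\mathcal H$ and $1+\sigma+|\nabla_eh|\le L$;
- (S2) $\|\Delta\|/\kappa\le\|\Delta\|_h\le\|\Delta\|$;
- (S3) $\mathbb E_\beta\|\Delta P_{x^\beta,\xi}\|_h^2\le(1-2\gamma)\|\Delta\|_{h_\beta}^2$.

The contraction (S3) concerns greedy tables only. It places no condition on the competitors.

### 3.2 The recursion

Fix a stable system, a rate $\eta>0$, and finitely or countably many strategies $a_i$ with weights $\pi_i>0$ summing to one. Put $\theta=u\gamma/2$.

Let $\mu_{i,n}$ and $\mu_n$ be the laws of the state after period $n$ under $a_i$ and under the algorithm $\hat a$. They are determined by $\xi_1,\dots,\xi_n$. Put $\Delta_{i,n}=\mu_{i,n}-\mu_n$, and let $w_{i,n}$ be the probability weights proportional to $\pi_ie^{\eta J_n(a_i)}$. The *potential* is
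$$\Psi_n(h)=\frac1\eta\log\sum_i\pi_ie^{\eta J_n(a_i)}-J_n(\hat a)+\sum_iw_{i,n}\Big(\langle\Delta_{i,n},h\rangle+\theta\|\Delta_{i,n}\|_h^2\Big). \tag{5}$$
The first two terms form a smoothed regret. The last sum values the inventory mismatches with $h$ and adds a reserve for correcting them.

**Algorithm.** At the start of period $n$, regard $\Psi_n(h)$ as a function of the table $x$ to be used and of the unknown innovation $\xi_n=\xi$. Choose the table that minimizes
$$\max_{\xi\in\Xi,\ h\in\mathcal H}\Psi_n(h), \tag{6}$$
taking the one of least Euclidean norm in case of a tie. Post the quotes that this table assigns to the current state.

The objective (6) is convex in $x$. Indeed, $J_n(\hat a)$ is concave in $x$, the law $\mu_n=\mu_{n-1}P_{x,\xi}$ is affine in $x$, and the weights do not depend on $x$.

**Proposition 1.** *If $\eta\le1/(8\sigma R)$, then for all $i$, all $N$ and every sequence of innovations,*
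$$J_N(a_i)-J_N(\hat a)\le\frac1\eta\log\frac1{\pi_i}+12\,\eta L\sigma^2R^2N.$$
*The last term can be removed if*
$$\eta\le\eta^*:=\min\Big\{\frac{u\gamma^2}{136\,\sigma^2\kappa^2L},\ \frac u{24L^3}\Big\}.$$

*Proof.* See Appendix A.1. □

### 3.3 A stable system for the market-maker

Write $\partial h(q)=h(q+1)-h(q)$ and $b=2\sigma/u$. Let $\mathcal H$ be the set of concave functions with $h(0)=0$ and
$$-b(Q+q+1)\le\partial h(q)\le b(Q-q),\qquad -Q\le q<Q. \tag{7}$$

**Proposition 2.** *Under (1), this set satisfies (S1) with $L=6\sigma Q/u$.*

*Proof.* See Appendix A.2. □

Next put
$$\rho=e^{-1-\sigma-\sigma/u},\qquad\gamma=\frac{u\rho}{64Q^2},\qquad\varepsilon=\frac\gamma\sigma,\qquad\omega(m)=m-\frac{m^2}{8Q}.$$
For $q\le q'$ define the cost $c_h(q,q')=\omega(q'-q)-\varepsilon|h(q')-h(q)|$. Writing $\mathbf 1_q$ for the unit mass at $q$, set
$$\|\Delta\|_h=\min\Big\{\sum_{q<q'}|t_{qq'}|\,c_h(q,q')\ :\ \Delta=\sum_{q<q'}t_{qq'}(\mathbf 1_{q'}-\mathbf 1_q)\Big\}. \tag{8}$$

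**Proposition 3.** *Under (1), these norms satisfy (S2) with $\kappa=2$, and (S3).*

*Proof.* See Appendix A.3. □

The two terms of $c_h$ handle two situations. When the greedy market-maker trades, the concave term $\omega$ contracts. When she hardly trades on either side, she must believe that the value of a lot may soon be either very positive or very negative. The second term then gains by Jensen's inequality.

## 4 The regret of the market-maker

Throughout this section the innovations satisfy (1), and the positive constants $c,C,Q_0$ depend only on $u$ and $\sigma$.

### 4.1 A bound independent of the horizon

**Theorem 1.** *For any countable family of strategies and any weights $\pi_i$, the algorithm with $\eta=\eta^*$ satisfies*
$$J_N(\hat a)\ge J_N(a_i)-CQ^5\log\frac1{\pi_i}$$
*for every $i$, every $N$ and every sequence of innovations. For $K$ strategies with equal weights, the regret never exceeds $CQ^5\log K$.*

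*Proof.* Propositions 2 and 3 give a stable system with $L$ of order $Q$, $\gamma$ of order $Q^{-2}$ and $\kappa=2$. Hence $\eta^*\ge cQ^{-5}$, and Proposition 1 applies. □

### 4.2 The exact order

**Theorem 2.** *For $Q\ge Q_0$, $K\ge2$ and $N\ge CQ\log K$,*
$$c\le\frac{\mathcal R(N,K,Q)}{\min\{Q^{3/2}\sqrt{N\log K},\ Q^5\log K\}}\le C.$$
*The upper bound holds for all $Q,N\ge1$. The lower bound holds already with constant liquidity $U_n=V_n=u$ and no penalty.*

*Proof.* See Appendix A.4. □

The order of the worst-case regret therefore stops growing at $N\asymp Q^7\log K$.

Informally, the exponent 5 has two sources. A quoting error $\alpha$ costs $\alpha^2$ per period but can displace the inventory by $\alpha Q^2$, which accounts for $Q^4$. In addition, reversing a position takes about $Q$ periods, so one piece of news can change the value of a lot by order $Q$.

### 4.3 Relation to the stochastic-control approach

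Call a strategy a *feedback strategy* if in each period it applies a table that depends only on the past innovations.

**Theorem 3.**

1. *Let $(a_\vartheta)_{\vartheta\in[0,1]^d}$ be feedback strategies whose tables are $\Lambda$-Lipschitz in $\vartheta$ for the sup norms, with $\Lambda\ge1$. One strategy has regret at most $CQ^5d\log(2\Lambda QN)$ against all of them, for every $N$ and every sequence of innovations.*

2. *Given $K$ feedback strategies, one strategy has regret at most $CQ^5(M+1)\log(2KN)$ against every schedule that switches $M$ times among them, for every $M$, $N$ and sequence of innovations.*

3. *There is a strategy $\hat a$, depending only on $Q,u,\sigma$, such that for every stationary process $(\xi_n)$ in $\Xi$,*
$$\sup_a\mathbb E J_N(a)-\mathbb EJ_N(\hat a)=o(N).$$

*Proof.* See Appendix A.5. □

With $d=4Q$, the first statement gives regret $CQ^6\log(2QN)$ against the best fixed inventory-dependent table chosen in hindsight. Such tables include constant quotes as in [9], and stationary skews of the kind found in [12], whenever their distances are nonnegative. The second statement covers changes of regime. In the third, the benchmark is the optimal control for the true law of the market, which need not be Markovian.

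## 5 Other trading tactics

The concavity of $f$ and the one-dimensional state space were needed only to obtain the sharp constant.

**Theorem 4.** *For every tactic as in Section 2.3 there is a finite constant $C$, depending only on its graph, $u$ and $\sigma$, with the following property. For any countable family of strategies with weights $\pi_i$, some strategy $\hat a$ satisfies*
$$J_N(\hat a)\ge J_N(a_i)-C\log\frac1{\pi_i}$$
*for all $i$, all $N$ and every sequence of innovations satisfying (3).*

*Proof.* See Appendix A.6. □

This covers market-making in several assets with a common decay rate, on any finite connected set of admissible inventories, with penalties that need not be convex.

## 6 Conclusion

With a known exponential fill curve and bounded exogenous innovations, a market-maker can control her inventory without choosing a price model. She can run several strategies in simulation and match the best of them at a cost that stays bounded in time. For large $Q$, the worst-case cost has order $Q^5\log K$.

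Several questions remain open:

- We have not optimized the dependence on $u$ and $\sigma$, which in our proof is exponential in $\max(\sigma,1)/u$.
- Each step is a convex minimization, but evaluating (6) requires an inner maximization. We make no claim about running time.
- Tick sizes, unbounded price moves and an unknown decay rate lie outside our model.

## A Proof of the main results

### A.1 Analysis of the recursion

**Proof of Proposition 1.** Note first that $\eta^*\le1/(8\sigma R)$, because $L\ge\sigma$ and $L\ge R$.

Fix a period and the past innovations. Unprimed quantities refer to the start of the period and primed ones to its end. The function $\Psi'(x;\xi,h)$ is continuous, and convex in $x$. Hence $\mathbb E_\beta\Psi'$ is convex in $x$, affine in $\beta$ and continuous, on compact convex sets. The minimax theorem [19] gives
$$\min_x\max_{\xi,h}\Psi'=\max_\beta\min_x\mathbb E_\beta\Psi'.$$
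It therefore suffices to prove, for every belief $\beta$, that
$$\mathbb E_\beta\Psi'(x^\beta;\xi,h)\le\Psi(h_\beta)+12\eta L\sigma^2R^2, \tag{9}$$
without the last term if $\eta\le\eta^*$. Indeed $h_\beta\in\mathcal H$, so (9) bounds the increments of $\max_h\Psi_n(h)$. The result then follows from $\Psi_0=0$ and
$$\Psi_N(0)\ge\eta^{-1}\log\pi_i+J_N(a_i)-J_N(\hat a).$$

Fix $\beta$, let the learner use $x^\beta$, and write $P=P_{x^\beta,\xi}$.

*Step 1: one competitor.* Let $(q,x)$ be the random state and controls of $a_i$ in this period. Their law does not depend on $(\xi,h)$. Define
$$D_i^2=\mathbb E\sum_{e\text{ from }q}(x_e-x_e^\beta)^2,\qquad M_i=\|\Delta_i\|_{h_\beta},$$
$$s_i=\mathbb E\,r(q,x,\xi)-\langle\mu,r(\cdot,x^\beta,\xi)\rangle,\qquad z_i=\langle\Delta_i',h\rangle+\theta\|\Delta_i'\|_h^2.$$
By (4),
$$\mathbb E_\beta[s_i+\langle\Delta_i',h\rangle]\le\langle\Delta_i,h_\beta\rangle-\tfrac u2D_i^2.$$
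By (3),
$$\|\Delta_i'-\Delta_iP\|\le\mathbb E\sum_{e\text{ from }q}U_e|x_e-x_e^\beta|\le D_i/2. \tag{10}$$
Consequently (S2) and (S3) give
$$\mathbb E_\beta\|\Delta_i'\|_h^2\le(1+\gamma)(1-2\gamma)M_i^2+\Big(1+\frac1\gamma\Big)\frac{D_i^2}4\le(1-\gamma)M_i^2+\frac{D_i^2}{2\gamma}.$$
Since $\theta=u\gamma/2$, we obtain
$$\mathbb E_\beta[s_i+z_i]\le\langle\Delta_i,h_\beta\rangle+\theta M_i^2-\frac{u\gamma^2}2M_i^2-\frac u4D_i^2. \tag{11}$$

*Step 2: pointwise bounds.* The term $\sum_eU_eg(x_e)$ lies in $[0,1]$, and the oscillation of $f$ is at most $\sigma R$. Using also $\theta R\le L$, we get
$$|s_i|\le2\sigma R,\qquad\|\Delta_i'\|\le R,\qquad|z_i|\le2L\|\Delta_i'\|. \tag{12}$$

If $\varphi$ is 1-Lipschitz along edges, then $|P\varphi-\varphi|\le1/2$, so $P\varphi$ is 2-Lipschitz. It follows that $\|\Delta_iP\|\le2\|\Delta_i\|$ and that $r(\cdot,x^\beta,\xi)$ is $3\sigma$-Lipschitz.

By (S1), $x_e^\beta\ge e^{-L}$. By concavity, every chord of $g$ with an endpoint at $x_e^\beta$ has slope between $g'(1)=-1$ and $g(x_e^\beta)/x_e^\beta\le L$. Thus
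$$|r(q,x,\xi)-r(q,x^\beta,\xi)|\le2L\sum_{e\text{ from }q}U_e|x_e-x_e^\beta|.$$
Together with (10), this gives
$$|s_i|\le3\sigma\|\Delta_i\|+LD_i,\qquad\|\Delta_i'\|\le2\|\Delta_i\|+D_i/2.$$
The quantity $G_i=s_i^2+2\|\Delta_i'\|^2$ therefore satisfies both
$$G_i\le6\sigma^2R^2\qquad\text{and}\qquad G_i\le34\sigma^2\kappa^2M_i^2+3L^2D_i^2. \tag{13}$$

*Step 3: the change of weights.* Let $w_i(t)$ be the probability weights proportional to $w_ie^{ts_i}$, so that $w_i'=w_i(\eta)$. By (5),
$$\Psi'(h)-\Psi(h_\beta)=\frac1\eta\log\sum_iw_ie^{\eta s_i}+\sum_iw_i'z_i-\sum_iw_i\big(\langle\Delta_i,h_\beta\rangle+\theta M_i^2\big).$$
As $|\eta s_i|\le1/4$, the first term is at most $\sum_iw_i(s_i+\eta s_i^2)$. Also $w_i(t)\le2w_i$ on $[0,\eta]$, so the Cauchy-Schwarz inequality gives
$$\sum_i(w_i'-w_i)z_i=\int_0^\eta\operatorname{Cov}_{w(t)}(s,z)\,dt\le\eta\sum_iw_i\big(Ls_i^2+z_i^2/L\big).$$
Combining these bounds with (11) and (12),
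$$\mathbb E_\beta\Psi'-\Psi(h_\beta)\le\sum_iw_i\Big(2\eta L\,\mathbb E_\beta G_i-\frac{u\gamma^2}2M_i^2-\frac u4D_i^2\Big).$$
The first bound in (13) gives (9). If $\eta\le\eta^*$, the second makes every summand nonpositive. □

### A.2 The invariant set

**Proof of Proposition 2.** By (7), $|\partial h|\le2bQ$. Since $b\ge8\sigma$, we have $1+\sigma+|\partial h|\le3bQ=L$.

Fix a belief. Put $\varphi=f+h$, $\bar U=\mathbb E_\beta U$, $\bar V=\mathbb E_\beta V$, and
$$p^b(q)=\frac{\mathbb E_\beta[U\partial\varphi(q)]}{\bar U},\qquad p^a(q)=\frac{\mathbb E_\beta[V\partial\varphi(q)]}{\bar V}.$$
Use the conventions $p^b(Q)=-\infty$, $p^a(-Q-1)=+\infty$ and $H(-\infty)=X(-\infty)=0$. The greedy controls are
$$x(q)=X(p^b(q)),\qquad y(q)=X(-p^a(q-1)). \tag{14}$$
Taking differences in the formula for $\mathcal T\beta$ gives
$$\begin{aligned}\partial h_\beta(q)={}&\mathbb E_\beta[(1-U-V)\partial\varphi(q)]\\&+\bar U\big[p^b(q)-H(p^b(q))+H(p^b(q+1))\big]\\&+\bar V\big[p^a(q)+H(-p^a(q))-H(-p^a(q-1))\big].\end{aligned}$$
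Since $0\le H'\le1$, this expression is nondecreasing in each of $\partial\varphi(q)$, $p^b(q)$, $p^b(q+1)$, $p^a(q)$ and $p^a(q-1)$. All five are nonincreasing in $q$, so $h_\beta$ is concave.

Let $t=b(Q-q)+\sigma$. The five quantities are at most $t$, $t$, $t-b$, $t$ and $+\infty$ respectively. As $t-b\ge1$, we have $H(t)-H(t-b)=b$. Therefore
$$\partial h_\beta(q)\le t-\bar Ub+\bar VH(-t)\le t-2\sigma+\sigma=b(Q-q).$$
The lower bound in (7) follows by reflecting $q\mapsto-q$ and exchanging $U$ and $V$. □

### A.3 Contraction

**Proof of Proposition 3.** Let $m=q'-q\le2Q$. We have $3m/4\le\omega(m)\le m$ and $\varepsilon L\le1/4$, so $m/2\le c_h(q,q')\le m$. With the cost $m$, formula (8) gives $\|\Delta\|$ by linear programming duality. This proves (S2). Continuity of the norms follows from that of the costs.

Fix a belief and a pair $q<q'$. By (14), $x(\cdot)$ is nonincreasing and $y(\cdot)$ is nondecreasing. Given $(\xi,h)$, couple the greedy transitions from $q$ and $q'$ so that at most one copy moves. This is possible because each of the four moves has probability at most $1/4$.

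Call the new positions $\tilde q\le\tilde q'$, and put $\tilde m=\tilde q'-\tilde q$ and $Z=h(\tilde q')-h(\tilde q)$. Below, $\mathbb E$ averages over both the belief and the coupling.

The gap decreases with probability $\pi_-=Ux(q)+Vy(q')$. It increases with probability $\pi_+=Ux(q')+Vy(q)\le\pi_-$. Hence $\mathbb E[\tilde m\mid\xi,h]\le m$, and
$$\mathbb E[\omega(\tilde m)\mid\xi,h]-\omega(m)=(\pi_+-\pi_-)\Big(1-\frac m{4Q}\Big)-\frac{\pi_++\pi_-}{8Q}\le-\frac{\pi_-}{8Q}. \tag{15}$$
The expected payoffs of the two copies differ by at most $\sigma m+1\le2\sigma m$. The equality case of (4) then gives
$$|h_\beta(q')-h_\beta(q)|\le|\mathbb EZ|+2\sigma m. \tag{16}$$

*Active pairs.* Call the pair active if $\max(x(q),y(q'))\ge\rho$. Then $\pi_-\ge u\rho$ for every $\xi$, and the right side of (15) is at most $-4\gamma m$.

*Inactive pairs.* Otherwise, (14) and monotonicity give
$$p^b(j)<-\sigma-\sigma/u,\qquad p^a(j)>\sigma+\sigma/u\qquad(q\le j<q').$$
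As $|\partial f|\le\sigma$ and $\bar U,\bar V\ge u$, it follows that $\mathbb E[U\partial h(j)]\le-\sigma$ and $\mathbb E[V\partial h(j)]\ge\sigma$. Sum over $j$ and use $U,V\le1/4$. Both the positive and the negative part of $h(q')-h(q)$ then have expectation at least $4\sigma m$.

Given $(\xi,h)$, both copies stay in place with probability at least $1-\rho\ge1/2$. Hence $\mathbb EZ^+$ and $\mathbb EZ^-$ are at least $2\sigma m$, and
$$\mathbb E|Z|=|\mathbb EZ|+2\min(\mathbb EZ^+,\mathbb EZ^-)\ge|\mathbb EZ|+4\sigma m. \tag{17}$$

*Combining the cases.* Define
$$W_{qq'}=\varepsilon\Big(|h_\beta(q')-h_\beta(q)|-\mathbb E\big[|Z|\,\big|\,\xi,h\big]\Big)-4\gamma m\,\mathbf 1_{\{\text{active}\}}.$$
By (15),
$$\mathbb E[c_h(\tilde q,\tilde q')\mid\xi,h]\le c_{h_\beta}(q,q')+W_{qq'}.$$
By (16) and (17), $\mathbb EW_{qq'}\le-2\gamma m$ in both cases. Moreover, $|W_{qq'}|\le\varepsilon Lm+4\gamma m\le2\varepsilon Lm$.

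Take coefficients $t_{qq'}$ attaining $M=\|\Delta\|_{h_\beta}$ in (8), and put $W=\sum|t_{qq'}|W_{qq'}$. The coupling represents $\Delta P_{x^\beta,\xi}$ as
$$\sum t_{qq'}\,\mathbb E[\mathbf 1_{\tilde q'}-\mathbf 1_{\tilde q}\mid\xi,h],$$
so $\|\Delta P_{x^\beta,\xi}\|_h\le M+W$. Since $M\le\sum|t_{qq'}|(q'-q)\le2M$, we have $\mathbb EW\le-2\gamma M$ and $|W|\le4\varepsilon LM$. Thus
$$\mathbb E_\beta\|\Delta P_{x^\beta,\xi}\|_h^2\le(1-4\gamma+16\varepsilon^2L^2)M^2.$$
Finally $16\varepsilon^2L^2=9\gamma\rho/u\le2\gamma$, because $\rho\le e^{-2}u$. This proves (S3). □

### A.4 The minimax regret

#### A.4.1 Upper bound in Theorem 2

Theorem 1 gives the bound $CQ^5\log K$. If $\log K\le QN$, apply Proposition 1 with equal weights and
$$\eta=\frac1{16\sigma}\sqrt{\frac{\log K}{Q^3N}}\le\frac1{8\sigma R}.$$
The regret is then at most $(16\sigma+18\sigma^2/u)\sqrt{Q^3N\log K}$. If $\log K>QN$, the trivial bound $4\sigma QN$ suffices. □

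#### A.4.2 Lower bound in Theorem 2

Here $\sigma>0$ is arbitrary, $Q$ is large, $U_n=V_n=u$ and $f_n(q)=qY_n$.

*Step 1: the price.* Put $\ell=\lfloor Q/20\rfloor$ and $B=5\ell\le Q/4$. Let $p_1,\dots,p_{B+1}$ be the sequence
$$\ell;\quad\ell-1,\ell-1,\ell-2,\ell-2,\dots,1,1;\quad0;\quad-1,-2,\dots,-(\ell-1);\quad-(\ell-1),\dots,-2,-1;\quad0,\dots,0.$$
Consecutive terms differ by at most one, and $p_j=0$ for $j>4\ell-2$. The multiset $\{p_2,\dots,p_B\}$ is symmetric about zero.

Divide time into cycles of $B$ periods, with independent uniform signs $s_t$. In period $j$ of cycle $t$ the price moves by $s_t\sigma(p_j-p_{j+1})$. The first move of the cycle reveals $s_t$.

Index the periods from the start of a cycle. Summation by parts gives
$$\sum_{j=1}^Bq_j(p_j-p_{j+1})=\ell q_1+\sum_{j=2}^B(q_j-q_{j-1})p_j.$$
Put $z_1=0$ and $z_j=s_t\sigma p_j$ for $j\ge2$. Given all the signs, the payoff of any strategy in cycle $t$ is therefore
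$$v+\sigma\ell\,s_t\bar q_t-\mathcal L_t. \tag{18}$$
Here $v=u\sum_j(H(z_j)+H(-z_j))$ is a constant, $\bar q_t$ is the expected inventory after the first period of the cycle, and
$$\mathcal L_t=u\sum_{j=1}^B\mathbb E\big[H(z_j)-g(x_j)-x_jz_j+H(-z_j)-g(y_j)+y_jz_j\big]\ge0.$$
The quantity $\bar q_t$ depends only on $s_1,\dots,s_{t-1}$. On average over the signs, no strategy earns more than $v$ per cycle.

*Step 2: the competitors.* Let $d=\lfloor\log_2K\rfloor$. We use $d$ blocks of $m$ cycles, where $m$ is the largest even integer not exceeding $\min\{N/(dB),\,c_1Q^6\}$. The constant $c_1$ will be small. Our assumptions on $N$ and $Q$ allow us to suppose $m\ge m_0$, for any prescribed constant $m_0$.

Let $\tau_j=(Q/m)\min(j,m-j)$ for $0\le j\le m$. Competitor $i\in\{-1,1\}^d$ aims at the inventory $i_k\tau_j$ after $j$ cycles of block $k$. Write $q^i_t$ for its target at the start of cycle $t$, and $Z_t$ for its inventory at that time minus $q^i_t$. Thus $|q^i_t|\le Q/2$ and $Z_1=0$.

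Put
$$T_j=(1-2^{-j})\frac Q{100},\qquad\lambda_j=\frac{100\cdot4^j}Q,$$
and let $j^*$ be the largest integer with $4^{j^*}\le Q^{1/3}$. Define a restoring force $F$ as follows. If $|z|<T_1$, set $F(z)=0$. Otherwise set $F(z)=2B\lambda_j\operatorname{sign}z$, where $j$ is the largest index with $j\le j^*$ and $|z|\ge T_j$. Note that $2B\lambda_j\le50\cdot4^j\le50Q^{1/3}$.

In the first $4\ell$ periods of a cycle, the competitor uses the controls $(X(z_j),X(-z_j))$. In the last $\ell$ periods it uses $(e^{-1}+\alpha_t,\,e^{-1}-\alpha_t)$, where
$$2u\ell\,\alpha_t=q^i_{t+1}-q^i_t-F(Z_t).$$
It withdraws an order whenever the inventory limit requires it. These controls use only past information, and $|\alpha_t|\le1/(2e)$ when $m_0$ and $Q$ are large.

*Step 3: tracking the target.* Fix $i$ and all the signs. Given the start of a cycle, we may generate its fills from independent increments in $\{-1,0,1\}$, suppressing those that would cross a limit. By the symmetry of the $p_j$, the sum of these increments has mean $2u\ell\alpha_t$. Its centered version $\zeta_t$ satisfies $\mathbb E[e^{\lambda\zeta_t}\mid Z_t]\le e^{B\lambda^2/2}$, by Hoeffding's lemma.

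If a purchase is suppressed, the inventory stays at or above $Q-B\ge3Q/4$ during the whole cycle. In that case suppression lowers $Z_{t+1}$ and leaves it positive. The case of a sale is symmetric. Hence
$$|Z_{t+1}|\le|Z_t-F(Z_t)+\zeta_t|.$$

We now use an exponential drift argument in the manner of [13]. Fix $1\le j\le j^*$, and put $\lambda=\lambda_j$ and $\chi=B\lambda^2/2$. For large $Q$ we have $\chi\le1$ and $|F(z)|\le|z|/2$, so that $|z-F(z)|\le|z|$.

If $|z|\ge T_j$, then $|F(z)|\ge2B\lambda$ and $\lambda|z-F(z)|\ge1$. Since $\tanh1>1/2$, this gives $\cosh\lambda(z-F(z))\le e^{-2\chi}\cosh\lambda z$. In all cases, therefore,
$$\mathbb E[\cosh\lambda Z_{t+1}\mid Z_t]\le e^{-\chi}\cosh\lambda Z_t+(e^\chi-e^{-\chi})\cosh\lambda T_j.$$
By induction, $\mathbb E\cosh\lambda Z_t\le(1+e^\chi)\cosh\lambda T_j$. Markov's inequality yields
$$\mathbb P(|Z_t|\ge T_{j+1})\le8e^{-\lambda_j(T_{j+1}-T_j)}=8\exp(-2^{j-1}).$$
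Summing over $j$ gives the first bound below, and taking $j=j^*$ gives the second:
$$\mathbb EF(Z_t)^2\le C,\qquad\mathbb P(|Z_t|\ge Q/100)\le Q^{-3}.$$

If $|Z_t|<Q/100$, no limit is reached during the cycle. The loss then comes only from the last $\ell$ periods and is at most $C\ell\alpha_t^2$. In any event it is at most $CQ^2$. Consequently, for every competitor and every sequence of signs,
$$\mathcal L_t\le C\Big(\frac Q{m^2}+\frac1Q\Big),\qquad|\bar q^{\,i}_t-q^i_t|\le\frac Q{50}, \tag{19}$$
where $C$ does not depend on $m_0$ or $c_1$.

*Step 4: the best competitor.* Now average over the signs. For each block $k$, choose $i_k$ to be the sign of $\sum_js_{(k-1)m+j+1}\tau_j$. The mean of $\tau_0,\dots,\tau_{m-1}$ is $Q/4$, so $\sum_j\tau_j^2\ge mQ^2/16$. Khintchine's inequality, with the elementary constant $1/\sqrt3$, gives
$$\mathbb E\max_i\sum_ts_tq^i_t\ge\frac{dQ\sqrt m}7.$$

For each $i$, the sum $\sum_ts_t(q^i_t-\bar q^{\,i}_t)$ is a martingale with $dm$ increments bounded by $Q/50$. The sub-Gaussian maximal inequality gives
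$$\mathbb E\max_i\sum_ts_t(q^i_t-\bar q^{\,i}_t)\le\frac Q{50}\sqrt{2dm\log2^d}\le\frac{dQ\sqrt m}{40}.$$

After the last block we keep the price constant, and every competitor follows the optimal control for the remaining periods. By Proposition 2, applied repeatedly to point-mass beliefs, the value of this last problem varies by at most $CQ^2$ with the initial inventory. The learner can therefore recover at most $CQ^2$ there.

By (18) and (19), every strategy $\hat a$ satisfies
$$\mathbb E\Big[\max_iJ_N(a_i)-J_N(\hat a)\Big]\ge d\Big[\frac{\sigma\ell Q\sqrt m}{10}-C\Big(\frac Qm+\frac mQ\Big)\Big]-CQ^2.$$
Choose $m_0$ large and $c_1$ small, and then $Q_0$ large. Since $m_0\le m\le c_1Q^6$, the right side is at least $c\,dQ^2\sqrt m$. By the definition of $m$, this is at least a constant times $\min\{Q^{3/2}\sqrt{Nd},\,Q^5d\}$. Some sequence of signs achieves at least this average. □

### A.5 Parametric classes, regimes and stationary markets

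**Proof of Theorem 3.** Theorem 1 remains true for weights of sum at most one, since normalizing only increases them.

*Part 1.* For each $j\ge1$, give the weight $2^{-j-(j+1)d}$ to every point of $2^{-j}\mathbb Z^d\cap[0,1]^d$.

Consider two feedback strategies whose tables always differ by at most $\delta\le1$. They can be coupled so that their inventories separate by time $N$ with probability at most $N\delta/2$. Their one-period expected payoffs always differ by at most $4\sigma Q$. When the inventories agree, they differ by at most $\sigma\sqrt\delta$, because $|g(x)-g(x')|\le\sqrt{|x-x'|}$. The total payoffs therefore differ by at most $3\sigma QN^2\sqrt\delta$.

Take $j=1+\lceil\log_2(\Lambda Q^2N^4)\rceil$. Each $a_\vartheta$ has a payoff within $3\sigma$ of that of a grid strategy at level $j$. Theorem 1 gives the claim.

*Part 2.* Give a schedule with switching dates $n_1<\dots<n_M$ the weight
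$$(2K)^{-M-1}\prod_{j=1}^M\frac1{n_j(n_j+1)}.$$
These weights sum to at most one, and Theorem 1 applies.

*Part 3.* For all integers $B,M\ge1$, choose a countable uniformly dense family of continuous maps from $\Xi^M$ to $B$-tuples of tables. Each map defines a strategy. In period $j$ of every block of $B$ periods, it uses the $j$-th table evaluated at the last $M$ innovations. It does not quote during the first $M$ periods. Let $\hat a$ aggregate all these strategies as in Theorem 1.

Fix a stationary process, extended to negative times, and fix $B$. Backward induction over one block, conditional on the entire past, gives optimal tables and a value function $v$, which are measurable functions of the past. By Proposition 2, the oscillation of $v$ is at most $2QL$.

Given the past innovations, the fills and the randomization carry no information about future innovations. Hence any strategy earns at most $\mathbb Ev(0)+2QL$ per block in expectation. The optimal tables earn at least $\mathbb Ev(0)-2QL$, whatever the inventory at the start of the block.

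These tables are limits in probability of maps from our families. The payoff of a block is bounded and uniformly continuous in the tables. By stationarity, one of our strategies thus earns at least $\mathbb Ev(0)-2QL-1$ in all but finitely many blocks. Theorem 1 gives
$$\limsup_{N\to\infty}\frac1N\Big(\sup_a\mathbb EJ_N(a)-\mathbb EJ_N(\hat a)\Big)\le\frac{4QL+1}B.$$
Letting $B\to\infty$ finishes the proof. □

### A.6 General tactics

**Proof of Theorem 4.** By Proposition 1, it suffices to construct a stable system. Let $n=|I|$, and let $j(q,q')$ be the directed distance from $q$ to $q'$. Put
$$B=2\sigma R\,(2/u)^n,\qquad b_j=B\big(1-(u/2)^j\big),$$
$$\mathcal H=\{h:\ h(0)=0,\ \ h(q')-h(q)\le b_{j(q,q')}\text{ for all }q,q'\}.$$

Fix a belief and states $q\ne q'$, and let $j=j(q,q')$. At $q'$, use the greedy controls. At $q$, use $x_e=1$ on the first edge of a shortest path to $q'$, and zero on the other edges. Couple the transitions so that at most one copy moves. With probability at least $u$, the directed distance falls to $j-1$. Therefore
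$$h_\beta(q')-h_\beta(q)\le2\sigma R+ub_{j-1}+(1-u)B=B+2\sigma R-2B(u/2)^j\le b_j.$$
This proves (S1) with $L=B+\sigma+1\ge R$.

Let $\mathcal P$ be the set of stochastic matrices whose diagonal entries and edge entries are at least $ue^{-L}$. It contains every greedy kernel. A product of $n$ matrices from $\mathcal P$ has all its entries at least $\alpha=(ue^{-L})^n$. It therefore contracts the $\ell^1$ norm of measures of mass zero by the factor $1-\alpha$.

Define $\gamma\in(0,1/2)$ by $(1-2\gamma)^n=1-\alpha$, and put
$$\|\Delta\|_*=\sup_{t\ge0}\ \sup_{P_1,\dots,P_t\in\mathcal P}(1-2\gamma)^{-t}\,|\Delta P_1\cdots P_t|_1.$$
This is a norm lying between $|\Delta|_1$ and $|\Delta|_1/(1-\alpha)$. It satisfies $\|\Delta P\|_*\le(1-2\gamma)\|\Delta\|_*$ for all $P\in\mathcal P$. A suitable multiple of it, used for every $h$, satisfies (S2) for some finite $\kappa$, and (S3). □

## References

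[1] Abbasi-Yadkori, Y., Bartlett, P. L., & Szepesvári, C. (2013). Online learning in Markov decision processes with adversarially chosen transition probability distributions. arXiv:1303.3055.

[2] Abernethy, J., & Kale, S. (2013). Adaptive market making via online learning. Advances in Neural Information Processing Systems, 26.

[3] Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. The Annals of Probability, 20(2), 901-941.

[4] Avellaneda, M., & Stoikov, S. (2008). High-frequency trading in a limit order book. Quantitative Finance, 8(3), 217-224.

[5] Cao, J., Šiška, D., Szpruch, L., & Treetanthiploet, T. (2024). Logarithmic regret in the ergodic Avellaneda-Stoikov market making model. arXiv:2409.02025.

[6] Cesa-Bianchi, N., Cesari, T., Colomboni, R., Foscari, L., & Pathak, V. (2025). Market making without regret. Conference on Learning Theory. arXiv:2411.13993.

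[7] Cover, T. M. (1991). Universal portfolios. Mathematical Finance, 1(1), 1-29.

[8] Eberle, A. (2016). Reflection couplings and contraction rates for diffusions. Probability Theory and Related Fields, 166, 851-886.

[9] Fernandez-Tapia, J. (2015). High-frequency trading meets reinforcement learning: Exploiting the iterative nature of trading algorithms. Preprint.

[10] Foster, D. J., & Simchowitz, M. (2020). Logarithmic regret for adversarial online control. arXiv:2003.00189.

[11] Guan, P., Raginsky, M., & Willett, R. (2013). Relax but stay in control: From value to algorithms for online Markov decision processes. arXiv:1310.7300.

[12] Guéant, O., Lehalle, C. A., & Fernandez-Tapia, J. (2013). Dealing with the inventory risk: A solution to the market making problem. Mathematics and Financial Economics, 7(4), 477-507.

[13] Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. Advances in Applied Probability, 14(3), 502-525.

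[14] Koole, G. (2007). Monotonicity in Markov reward and decision chains: Theory and applications. Foundations and Trends in Stochastic Systems, 1(1), 1-76.

[15] Laruelle, S., Lehalle, C. A., & Pagès, G. (2013). Optimal posting price of limit orders: Learning by trading. Mathematics and Financial Economics, 7(3), 359-403.

[16] Maran, D., Restelli, M., & Stradi, F. E. (2026). No-regret revenue maximization in sequential market making under inventory constraints. arXiv:2610.24562.

[17] Neu, G., & Gómez, V. (2017). Fast rates for online learning in linearly solvable Markov decision processes. Conference on Learning Theory. arXiv:1702.06341.

[18] Rakhlin, A., Shamir, O., & Sridharan, K. (2012). Relax and randomize: From value to algorithms. Advances in Neural Information Processing Systems, 25.

[19] Sion, M. (1958). On general minimax theorems. Pacific Journal of Mathematics, 8(1), 171-176.

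[20] Vovk, V. (1990). Aggregating strategies. Proceedings of the Third Annual Workshop on Computational Learning Theory.

[21] Xu, Y. (2026). Online control via counterfactual tracking. arXiv:2607.13029.
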